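# CorridorMask: An Order-Optimal Defense against Contiguous Adversarial Patches of Unknown Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchGuard's threat model allows any contiguous patch of bounded size, but its defense must also be told the shape of the patch. We ask how much protection contiguity alone provides. For local features that are independent and identically distributed given the class, we determine the largest tolerable area fraction of a connected patch, up to absolute constants, for every pair of feature distributions. It is

$$\Lambda=\Big(\int_0^1\big(\mathbb E\min(D^2,t^2)\big)^2\,\frac{dt}{t}\Big)^{1/4},$$

where $D$ is the difference of the two posterior class probabilities at one feature. Scattered corruptions are governed by the total variation distance. In contrast, $\Lambda$ lies between the Hellinger distance $H$ and $H\ln^{1/4}(e/H)$, up to constants, and both extremes occur. For local votes with bias $\delta$, the answer is $\Theta(\delta\ln^{1/4}(e/\delta))$. Our defense clips the features and masks thin corridors. Our matching attack turns a sample of one class into a sample of the other by editing it along nearly straight random curves.

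## 1 Introduction

Many certified defenses against adversarial patches extract local features and then aggregate them securely [1–4]. PatchGuard [1] made this design explicit. Small receptive fields confine the attacker to a contiguous region of the feature map, and robust masking removes the most suspicious window.

The shape of that region is a separate assumption. Xiang et al. note that robust masking needs an estimate of it, and they leave parameter-free aggregation open. For corruption that fits no window, they suggest masking individual features, which gives up contiguity altogether. Later defenses cover richer families, such as all rectangles of a given area [5]. A connected patch, however, can be a thin curve that visits every part of the image.

This raises a basic question. *If the defender knows only the area of a patch, is it any help to know that the patch is connected?* To our knowledge, the best available guarantee was the one inherited from scattered corruption: a fraction of the features equal to half the total variation distance between the feature distributions.

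### 1.1 Contributions

We show that contiguity helps, and we determine by how much.

**Insight: every curve is nearly straight at some scale.** Bending costs length, so a curve cannot bend at all scales. At a scale where it is nearly straight, it fits in a thin corridor with a short description. There are few such corridors, so none of them holds much misleading noise.

**Insight: a random curve can be hidden in noise.** The attacker can draw a curve from coarse scales to fine ones and gradually concentrate a uniform change of evidence onto it. The changes made at different scales are almost orthogonal, so the noise in the features absorbs all of them at once.

Our results are as follows.

1. We present CorridorMask, which has a per-input certificate and tolerates every connected patch covering a fraction $c\Lambda$ of the features (Theorems 1 and 2).
2. We give an attack with fraction $C\Lambda$ that no aggregator can correct or even detect (Theorem 3).
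3. We show that voting, clipping, masking individual features, and robust masking over all connected windows each fall short of $\Lambda$ by an unbounded factor (Sections 3.1 and 6).

## 2 Problem Formulation

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Feature Model

A feature map $u=(u_z)$ is indexed by the cells $z=(z_1,z_2)$ of the grid $G=\{0,\dots,n-1\}^2$. Given the label $y\in\{+1,-1\}$, the features are independent with law $P_y$. The laws $P_+\ne P_-$ are arbitrary Borel distributions on a Euclidean space, and both parties know them.

### 2.2 Attack Formulation

A *patch* is a set of cells that is connected under horizontal and vertical adjacency. Let $\mathcal A_m(u)$ be the set of maps that agree with $u$ outside some patch of at most $m$ cells. The attacker sees $u$, $y$ and the defense, and picks any element of $\mathcal A_m(u)$. As in PatchGuard's analysis, corrupted features take arbitrary values.

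### 2.3 Defense Formulation

An *aggregator* $F$ maps feature maps to labels. Its robust error, for a uniform label $y$, is

$$\operatorname{err}(F,m)=\Pr\big[F(u')\neq y\text{ for some }u'\in\mathcal A_m(u)\big].$$

The *breakdown point* $\varepsilon^*$ is the supremum of those $\varepsilon$ for which some aggregators $F_n$ satisfy $\operatorname{err}(F_n,\varepsilon n^2)\to0$ as $n\to\infty$.

### 2.4 Terminology

**Local evidence.** Let $M=(P_++P_-)/2$, and define $D$ by $dP_\pm=(1\pm D)\,dM$. Then $|D|\le1$ and $\mathbb E_MD=0$. The total variation distance is $\mathrm{TV}=\mathbb E_M|D|$. Put $H^2=\mathbb E_MD^2$. The squared Hellinger distance $\mathbb E_M[1-\sqrt{1-D^2}]$ lies in $[H^2/2,H^2]$.

**Clipped energy.** For $0<t\le1$, put

$$V(t)=\mathbb E_M\min(D^2,t^2),\qquad \Lambda^4=\int_0^1V(t)^2\,\frac{dt}t .$$

The function $V(t)$ is nondecreasing and $V(t)/t^2$ is nonincreasing. Moreover, $t^2H^2\le V(t)\le\min(H^2,t^2)$. These facts give

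$$\tfrac14H^4\le\Lambda^4\le H^4\big(\tfrac14+\ln\tfrac1H\big),\qquad \Lambda^4\asymp\sum_{j\ge0}V(2^{-j})^2\asymp\sum_{j\ge0}V(8^{-j})^2. \tag{1}$$

## 3 CorridorMask

We first identify two weaknesses of existing aggregators, and then describe the defense.

### 3.1 Why are patches of unknown shape effective?

**Vulnerability I: ignoring positions forfeits contiguity.** Voting, clipped sums, medians and masking of individual features depend only on the multiset of features. Every such aggregator fails at $\varepsilon=\mathrm{TV}$.

To see this, put $\varepsilon_0=\mathrm{TV}/(1+\mathrm{TV})$. The attacker overwrites the first $\mathrm{Bin}(n^2,\varepsilon_0)$ cells, in row order, with independent samples from $(P_{-y}-P_y)_+/\mathrm{TV}$. Under either label, the multiset is then distributed as that of $n^2$ independent samples from $\max(P_+,P_-)/(1+\mathrm{TV})$. The patch is within budget with probability $1-o(1)$.

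**Vulnerability II: masks that fit the patch exactly remove too much evidence.** Let the features be $\pm1$ votes with mean $y\delta$, where $\delta\le1/4$. Run robust masking with its default parameters, using all patches of $m=\lfloor2\delta n^2\rfloor$ cells as windows.

For $y=+1$, the attacker sets the first $m$ cells to $-1$. The masked score of class $-1$ is then its number of votes in the remaining cells. In those cells class $+1$ leads by $(\delta(1-2\delta)+o(1))n^2$ votes. Masking costs it at least its $(\delta(1+\delta)+o(1))n^2$ votes in the last $m$ cells. Hence the prediction is wrong with probability $1-o(1)$.

### 3.2 Overview of CorridorMask

We use masks that are wider than the patch but far fewer in number. Each scale $j$ has its own clipping level $t_j$, segment length $\ell_j$ and width $w_j$. Put

$$t_j=8^{-j},\qquad V_j=V(t_j),\qquad \lambda=\Big(\sum_{j\ge0}V_j^2\Big)^{1/4}\asymp\Lambda,\qquad b_j=V_j/\lambda^2 .$$

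Then $\sum_jb_j^2=1$ and $\lambda^4<2$. Let $L=2^K$ be the power of two in $[4/\lambda,8/\lambda)$, and set

$$\ell_j=2^{-j}L,\qquad w_j=b_j\ell_j,\qquad \mathcal J=\{j\ge0:\ b_j\ge2^{-j-1}\}.$$

The indices outside $\mathcal J$ contribute at most $1/3$ to $\sum b_j^2$. For $j\in\mathcal J$ we have $2^{-j-1}\le b_j\le64^{-j}/\lambda^2$, so $\lambda\le\sqrt2\cdot4^{-j}$. Therefore

$$\sum_{j\in\mathcal J}b_j^2\ge\frac23,\qquad\text{and for } j\in\mathcal J,\quad 1<w_j\le\ell_j,\quad \frac{V_j}{t_j}\ge\frac{\lambda^24^j}{2}\ge\frac\lambda{\ell_j}. \tag{2}$$

In particular, every $j\in\mathcal J$ is less than $K$.

### 3.3 Corridors

Let $N$ be the least multiple of $L$ that is at least $4m+2n$. A *walk* is a map $\gamma:\{0,\dots,N\}\to G$ whose consecutive values are equal or adjacent, extended linearly to $[0,N]$. By depth-first search, any two patches of at most $m$ cells each are covered by a single walk.

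For $0\le k\le K$, let $\gamma_k$ interpolate $\gamma$ linearly between the multiples of $\ell_k$, so that $\gamma_K=\gamma$. We measure bending by

$$e_k^2=\frac1N\int_0^N|\gamma_{k+1}'-\gamma_k'|^2\quad(0\le k<K),\qquad E_j=\sum_{k<K}2^{-|k-j|/2}e_k .$$

For $j\in\mathcal J$, call $\gamma$ *$j$-straight* if $E_j\le8b_j$.

The *$j$-corridor* of $\gamma$ is defined as follows. Let $q_i\in\mathbb Z^2$ be the rounding of $\gamma(i\ell_j)/w_j$. Let $d_i$ be the maximum of $|\gamma-\gamma_j|$ on $[(i-1)\ell_j,i\ell_j]$, and put $r_i=\lceil d_i/w_j\rceil+1$. The corridor consists of the cells that, for some $i$, lie within distance $w_jr_i$ of the segment $[w_jq_{i-1},w_jq_i]$. It contains every cell of $\gamma$.

Let $\mathcal T_j$ be the set of $j$-corridors of $j$-straight walks.

### 3.4 Corridor Masking

Let $f_j$ be $D$ clipped to $[-t_j,t_j]$. For $j\in\mathcal J$ and $T\in\mathcal T_j$, the *masked score* is

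$$\operatorname{score}_{j,T}(u)=\sum_{z\notin T}\big(f_j(u_z)-\mathbb E_Mf_j\big).$$

> **Algorithm 1 (CorridorMask).** On input $u'$, return $+1$ if there is a patch $S$ of at most $m$ cells such that $\operatorname{score}_{j,T}(u')>0$ for all $j\in\mathcal J$ and all $T\in\mathcal T_j$ containing $S$. Otherwise return $-1$.

The two quantifiers follow the double-masking logic of PatchCleanser [5]. Our contribution is the choice of masks and clipping levels.

## 4 Provable Robustness Analysis

We first show that corridors cover all walks, which gives a certificate. We then show that corridors are small and few, so that clean inputs satisfy the certificate.

**Lemma 1.** *Every walk is $j$-straight for some $j\in\mathcal J$.*

*Proof.* The function $\gamma_k'$ is the average of $\gamma'$ over consecutive intervals of length $\ell_k$. The differences $\gamma_{k+1}'-\gamma_k'$ are therefore orthogonal, and $|\gamma'|\le1$ gives $\sum e_k^2\le1$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, Young's inequality gives $\sum_jE_j^2\le36$. If the lemma failed, (2) would give $\sum_jE_j^2>64\cdot\frac23>36$. ∎

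**Theorem 1 (certificate).** *Suppose that $y\cdot\operatorname{score}_{j,T}(u)>0$ for all $j\in\mathcal J$ and $T\in\mathcal T_j$. Then Algorithm 1 returns $y$ on every $u'\in\mathcal A_m(u)$.*

*Proof.* Let $S_0$ be the attacker's patch. Masks containing $S_0$ give $u$ and $u'$ the same score. If $y=+1$, the candidate $S=S_0$ succeeds. If $y=-1$, then for every candidate $S$, Lemma 1 gives a corridor containing $S\cup S_0$. Its score is negative, so $S$ fails. ∎

**Lemma 2.** *For $j\in\mathcal J$, every $T\in\mathcal T_j$ has $|T|\le CNw_j$, and $|\mathcal T_j|\le n^2\exp(CN/\ell_j)$.*

*Proof.* Let $\gamma$ be $j$-straight. Call the intervals between consecutive multiples of $\ell_k$ the *$k$-intervals*. On a $k$-interval $I$, the function $\gamma_{k+1}-\gamma_k$ is a tent with some peak $\Delta_I\in\mathbb R^2$. The root mean square of $|\Delta_I|$ over the $k$-intervals is $e_k\ell_k/2$.

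*Area.* We have $d_i\le\sum_{k\ge j}(\sum_I|\Delta_I|^2)^{1/2}$, where the inner sum is over the $2^{k-j}$ $k$-intervals inside the $i$-th $j$-interval. By Jensen's inequality, the average of $d_i$ is at most

$$\sum_{k\ge j}2^{(k-j)/2}e_k\ell_k/2\le E_j\ell_j/2\le4w_j .$$

So the average of $r_i$ is at most 6. Also $d_i\le\ell_j$, so each segment length and each radius $w_jr_i$ is at most $3\ell_j$. Since $w_j\ge1$, the $i$-th piece of the corridor has at most $Cw_jr_i\ell_j$ cells. Summing over the $N/\ell_j$ pieces gives $|T|\le CNw_j$.

*Number.* The corridor is determined by the following data.

1. The point $q_0$, which has at most $n^2$ values.
2. The $N/\ell_j$ integers $r_i$, whose average is at most 6.
3. The $2^{-j}N/\ell_j$ increments of $q$ across the $0$-intervals. Each has norm at most $L/w_j+2\le4^{j+1}$.
4. For each $k<j$, the $2^{k-j}N/\ell_j$ vectors $2q_{\rm mid}-q_{\rm left}-q_{\rm right}$ of the $k$-intervals. Since $e_k\le8b_j2^{(j-k)/2}$, their average norm is at most $e_k\ell_k/w_j+3\le11\cdot4^{j-k}$.

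At most $(2e(A+1))^d$ points of $\mathbb Z^d$ have $\ell^1$-norm at most $Ad$. The logarithm of the number of choices for items 2–4 is therefore at most

$$C\,\frac N{\ell_j}\sum_{a\ge0}(a+1)2^{-a}\le\frac{CN}{\ell_j}.\qquad∎$$

**Theorem 2 (defense).** *There is an absolute constant $c_0>0$ such that, for $m\le c_0\Lambda n^2$, a clean feature map satisfies the certificate of Theorem 1 with probability $1-e^{-\Omega(n^2)}$. The rate in the exponent depends on $P_\pm$.*

*Proof.* Let $\kappa$ be a small absolute constant. For small $c_0$ and large $n$ we have $N\le\kappa\lambda n^2$. Fix $j\in\mathcal J$ and put $X_z=y(f_j(u_z)-\mathbb E_Mf_j)$. These variables are independent, with

$$\mu:=\mathbb EX_z=\mathbb E_M[Df_j]\ge V_j,\qquad\operatorname{Var}X_z\le2V_j,\qquad|X_z-\mu|\le2t_j .$$

By Hoeffding's inequality, $\sum_{z\in G}X_z\ge\frac34\mu n^2$ with probability $1-e^{-\Omega(n^2)}$.

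For $T\in\mathcal T_j$, Lemma 2 gives $|T|\le C\kappa\lambda b_j\ell_jn^2$. This is at most $n^2/4$, because $\lambda b_j\ell_j<8$ and $\kappa$ is small. Bernstein's inequality and (2) give

$$\Pr\Big[\sum_{z\in T}(X_z-\mu)\ge\frac{V_jn^2}4\Big]\le\exp\Big(-c\min\Big\{\frac{V_jn^4}{|T|},\frac{V_jn^2}{t_j}\Big\}\Big)\le\exp\Big(-\frac{c\lambda n^2}{\ell_j}\Big).$$

There are at most $n^2\exp(C\kappa\lambda n^2/\ell_j)$ corridors, so a union bound applies when $\kappa$ is small. On the resulting event, every $T\in\mathcal T_j$ satisfies

$$y\cdot\operatorname{score}_{j,T}(u)\ge\tfrac34\mu n^2-\tfrac14\mu n^2-\tfrac14V_jn^2>0 .$$

A union bound over the finite set $\mathcal J$ completes the proof. ∎

## 5 A Matching Attack

We now couple the two classes so that their feature maps differ only on a patch of $O(\Lambda n^2)$ cells. In this section, $\lambda,b_j,\ell_j,w_j$ play roles parallel to those in Section 3 but take new values.

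### 5.1 Reduction to Gaussian Features

Independently at each cell, draw a pair $(\alpha_z,\alpha_z')$ from the law $(1-D(\alpha)D(\alpha'))\,M(d\alpha)M(d\alpha')$. Both marginals of this law are $M$. We call these pairs the *environment*. Put

$$R_z=\frac{D(\alpha_z)-D(\alpha_z')}{1-D(\alpha_z)D(\alpha_z')}\in[-1,1],\qquad s_z=|R_z|,$$

and call $s_z$ the *strength* of $z$. Considering separately whether $|D(\alpha_z)|$ and $|D(\alpha'_z)|$ are both at most $1/2$ gives $s_z\le4\max(|D(\alpha_z)|,|D(\alpha_z')|)$. Hence

$$\mathbb E\min(s_z^2,t^2)\le32V(t)\qquad(0<t\le1). \tag{3}$$

**Lemma 3.** *Let the vector $h$ be a function of the environment with $h_z\ge2s_z$. Suppose that $Y^+$ and $Y^-$ are coupled so that $Y^\pm\sim\mathcal N(\pm h,2I)$ given the environment. Then there are maps $u^\pm$, each with independent entries of law $P_\pm$, such that $u_z^+=u_z^-$ whenever $Y_z^+=Y_z^-$ and $s_z\le1/2$.*

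*Proof.* Condition on the environment. The sign of $Y_z^\pm$ has mean $\pm\operatorname{erf}(h_z/2)$. If $s_z\le1/2$, then $\operatorname{erf}(h_z/2)\ge\operatorname{erf}(s_z)\ge s_z$. In that case keep both signs with probability $s_z/\operatorname{erf}(h_z/2)$, read as 0 if $s_z=0$. Otherwise replace both by one common fair sign. If $s_z>1/2$, draw fresh signs with means $\pm s_z$.

For each $y$, this gives independent signs $\sigma_z^y$ with means $ys_z$. Set $u_z^y=\alpha_z$ if $\sigma_z^y=\operatorname{sgn}R_z$, and $u_z^y=\alpha_z'$ otherwise, where $\operatorname{sgn}0=1$. The first choice has probability $(1+yR_z)/2$. Since $\mathbb E_MD=0$, the density of $u_z^y$ with respect to $M$ is

$$2\int\tfrac12\big[1-D(\alpha)D(\alpha')+y(D(\alpha)-D(\alpha'))\big]M(d\alpha')=1+yD(\alpha).\qquad∎$$

The next lemma is a form of a known device; see Eldan [15] and Song [16, Lemma 2.4].

**Lemma 4.** *Let $B$ be a standard Brownian motion and $A_t$ a predictable matrix process with $\Sigma:=\int_0^JA_tA_t^{\top}dt\preceq I$ almost surely. Put $Z=\int_0^JA_t\,dB_t$. On an extended probability space, there are standard Gaussian vectors $g^\pm$ with $g^+-g^-=2Z$.*

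*Proof.* Take an independent standard Gaussian vector $g$, and set $g^\pm=\pm Z+(I-\Sigma)^{1/2}g$. Then

$$\mathbb Ee^{i\langle\theta,g^\pm\rangle}=e^{-|\theta|^2/2}\,\mathbb Ee^{\pm i\langle\theta,Z\rangle+\theta^\top\Sigma\theta/2}=e^{-|\theta|^2/2},$$

because the last expectation is that of a bounded exponential martingale. ∎

### 5.2 Concentrating the Evidence on a Random Curve

**Parameters.** Put $\lambda^4=\sum_{j\ge0}V(2^{-j})^2$ and $b_j=V(2^{-j})/\lambda^2$, so that $\sum b_j^2=1$. Let $\eta=2^{-19}$, and let $W=2^J$ be the largest integer power of two with $1440W^2\lambda^2\le\eta$. Thus $W\asymp1/\Lambda$. We assume $W\ge16$ until the proof of Theorem 3.

Set $w_j=2^{-j}W$ and $\ell_j=w_j/b_j\ge w_j$. The two monotonicity properties of $V$ give

$$2^{-|j-k|}\le\ell_j/\ell_k\le2^{|j-k|}. \tag{4}$$

We work in one horizontal band $\mathcal B$ with $n$ columns and at most $W/16$ rows, numbered from 0.

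**The curve.** Let $U_{j,i}$, for $j,i\ge0$, be independent and uniform on $[-1,1]$, and independent of the environment. Let $\xi_j$ be the piecewise linear function with $\xi_j(i\ell_j)=U_{j,i}$. The curve after $j$ stages is

$$\Gamma_j=\sum_{k<j}w_k\xi_k .$$

Let $p_{j,x}$ be the density of the remainder $\sum_{k\ge j}w_k\xi_k(x)$. It is symmetric, log-concave and supported in $[-2w_j,2w_j]$. In each $\xi_k(x)$, one of the two interpolation weights is at least $1/2$. The remainder therefore has two independent summands that are uniform on intervals of lengths at least $w_j$ and $w_j/2$. It follows that

$$\frac1{4w_j}\le p_{j,x}(0)=\max p_{j,x}\le\frac1{w_j},\qquad\operatorname{Lip}(p_{j,x})\le\frac2{w_j^2}. \tag{5}$$

**The shift.** Define

$$v_z(j)=16Ws_z\,p_{j,z_1}\big(z_2-\Gamma_j(z_1)\big).$$

Given the environment, this is a nonnegative martingale in $j$. By (5), its initial value $h_z=v_z(0)$ lies in $[2s_z,16s_z]$ for every $z\in\mathcal B$.

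**Stopping.** The shift must stop concentrating where too much strength lies near the curve. For $j<J$, define the *boxes*

$$Q_{j,i}=\{z\in\mathcal B:\ |z_1-i\ell_j|<\ell_j,\ |z_2-\Gamma_j(z_1)|\le2w_j\}.$$

Call $z$ *overloaded at stage $j$* if some box $Q_{j,i}$ containing $z$ satisfies

$$\sum_{z'\in Q_{j,i},\ s_{z'}\le s_z}s_{z'}^2>\eta4^{-j}.$$

Let $\tau_z$ be the first such stage, or $J$ if there is none. Given the environment, $\tau_z$ is a stopping time. The final shift is $v_z=v_z(\tau_z)$. Applying the definition to a strongest unstopped cell of a box gives

$$\sum_{z\in Q_{j,i},\ \tau_z>j}s_z^2\le\eta4^{-j}. \tag{6}$$

**Lemma 5.** *There are vectors $Y^\pm$, with laws $\mathcal N(\pm h,2I)$ given the environment, such that $\Pr[Y_z^+\ne Y_z^-\mid\text{environment, curve}]\le v_z$ for all $z\in\mathcal B$.*

*Proof.* Condition on the environment.

*Step 1: a stochastic integral.* For $j<J$, realize the finitely many relevant variables as $U_{j,i}=2\Phi(B^i_{j+1}-B^i_j)-1$. Here $\Phi$ is the standard normal distribution function and $B$ is a standard Brownian motion.

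Given the past at time $j$, the value $v_z(j+1)$ is a Lipschitz function of $B_{j+1}-B_j$. By (5), its Lipschitz constant in coordinate $i$ is at most

$$16Ws_z\cdot(2/w_{j+1}^2)\cdot w_j=128\cdot2^js_z .$$

It does not depend on that coordinate unless $z\in Q_{j,i}$.

The Clark–Ocone formula writes a centered Lipschitz function of a Brownian increment as the stochastic integral of its conditionally expected gradient. Applying it at each stage gives $v-h=\int_0^JA_t\,dB_t$, where for $j<t\le j+1$,

$$|A_t(z,i)|\le128\,\varphi_{j,i}(z),\qquad\varphi_{j,i}(z):=2^js_z\mathbf 1\{z\in Q_{j,i},\ \tau_z>j\}.$$

*Step 2: almost orthogonality.* Let $j\le k$. By (6),

$$0\le\langle\varphi_{j,i},\varphi_{k,i'}\rangle\le2^{j+k}\eta4^{-k}=\eta2^{j-k}.$$

The inner product vanishes unless $|i\ell_j-i'\ell_k|<\ell_j+\ell_k$. So the $(j,k)$ block of the Gram matrix has at most $3+2\ell_j/\ell_k$ nonzero entries per row, and at most $3+2\ell_k/\ell_j$ per column. By (4), the product of these counts is at most $25\cdot2^{k-j}$.

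The Schur test now bounds the norm of the block by $5\eta2^{-(k-j)/2}$. Summing over block diagonals, the whole Gram matrix has norm at most $30\eta$. Hence, for every vector $\theta$,

$$\int_0^J|A_t^\top\theta|^2dt\le128^2\sum_{j,i}\Big(\sum_z\varphi_{j,i}(z)|\theta_z|\Big)^2\le128^2\cdot30\eta\,|\theta|^2\le|\theta|^2 .$$

*Step 3: the coupling.* Lemma 4 gives $X^\pm=\pm h+g^\pm\sim\mathcal N(\pm h,I)$ with $X^+-X^-=2v$. Given everything so far, and independently at each cell, draw $(Y_z^+,Y_z^-)$ from a maximal coupling of $\mathcal N(X_z^+,1)$ and $\mathcal N(X_z^-,1)$. Then $Y^\pm\sim\mathcal N(\pm h,2I)$, and the disagreement probability at $z$ is $2\Phi(v_z)-1\le v_z$. ∎

### 5.3 The Size of the Patch

Apply Lemma 3 to the vectors of Lemma 5 to obtain $u^\pm$ on the band.

**Lemma 6.** *The maps $u^+$ and $u^-$ agree outside a patch in $\mathcal B$ that meets the first column and has expected size at most $12n+CWH^2|\mathcal B|$.*

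*Proof.* The patch consists of a spine that follows the curve, together with vertical segments attached to it.

In column $x$, let $r(x)$ be the row of $\mathcal B$ nearest to $\Gamma_J(x)$. The spine contains the cell $(x,r(x))$ and, for $x<n-1$, the cells of column $x$ from row $r(x)$ to row $r(x+1)$. The increment $\Gamma_J(x+1)-\Gamma_J(x)$ is a sum of independent centered terms bounded by $2w_j/\ell_j=2b_j$. Its expected absolute value is therefore at most 2. Allowing for rounding, the spine has expected size at most $4n$.

Join to the spine, within its column, every cell with $s_z>1/2$ or $Y_z^+\ne Y_z^-$. If $Y_z^+\ne Y_z^-$ and $\tau_z=j$, then $v_z(j)>0$ almost surely. Hence $|z_2-\Gamma_J(z_1)|\le4w_j$, and so $|z_2-r(z_1)|\le8w_j$. There are three cases.

*Case I: $s_z>1/2$.* By (3), this has probability at most $128H^2$. The segment has at most $W$ cells.

*Case II: $Y_z^+\ne Y_z^-$ and $\tau_z=J$.* Here $|z_2-\Gamma_J(z_1)|\le2$, so $|z_2-r(z_1)|\le4$. Together these segments add at most $8n$ cells.

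*Case III: $Y_z^+\ne Y_z^-$ and $\tau_z=j<J$.* We claim that, given the curve and $s_z=s$,

$$\Pr[z\text{ is overloaded at stage }j]\le\min(1,\,6\cdot4^js^2/\eta). \tag{7}$$

Put $a=\eta4^{-j}/3$. The claim is trivial if $s^2>a$, so assume $s^2\le a$. The cell $z$ lies in at most two boxes of stage $j$, and each has at most $15\ell_jw_j$ cells. Fix one of them, and consider the sum of $s_{z'}^2\mathbf 1\{s_{z'}\le s\}$ over its other cells.

The summands are independent, because the curve is independent of the environment. By (3), the mean of the sum is at most

$$15\ell_jw_j\cdot32V(2^{-j})=480W^2\lambda^24^{-j}\le a .$$

Its variance is at most $s^2a$. Overloading requires the sum to exceed $2a$, which by Chebyshev's inequality has probability at most $s^2/a$. This proves (7).

The value $v_z(j)$ depends only on the curve and $s_z$, and $\mathbb E[v_z(j)\mid s_z]=h_z\le16s_z$. By Lemma 5 and (7), the expected cost of $z$ in this case is at most

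$$\sum_{j<J}8w_j\,\mathbb E\big[16s_z\min(1,6\cdot4^js_z^2/\eta)\big]\le CW\,\mathbb Es_z^2\le CWH^2 .$$

Here we used $\sum_{j\ge0}2^{-j}\min(1,4^js^2)\le4s$. Adding the spine and the three cases proves the lemma. ∎

**Theorem 3 (attack).** *There are an absolute constant $C_0$ and a coupling of $u^+\sim P_+^{\otimes G}$ and $u^-\sim P_-^{\otimes G}$ such that, with probability $1-o(1)$, the two maps agree outside a patch of at most $C_0\Lambda n^2$ cells. Consequently, every aggregator has $\operatorname{err}(F,C_0\Lambda n^2)\ge\frac12-o(1)$.*

*Proof.* If $W<16$, then $\Lambda\ge c$ and the whole grid serves as the patch. Otherwise, cut $G$ into at most $16n/W+1$ bands. Apply Lemma 6 independently in each, and connect the resulting patches through the first column. The expected total size is at most

$$C(1/W+WH^2)\,n^2+O(n).$$

For large $n$ this is at most $C\Lambda n^2$, since $W\asymp1/\Lambda$ and $H^2\le2\Lambda^2$ by (1). The band contributions are independent and each is at most $nW$, so their sum has variance $O(Wn^3)$. Chebyshev's inequality proves the first claim.

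When the patch is within budget, $u^-$ belongs to both $\mathcal A_m(u^+)$ and $\mathcal A_m(u^-)$ for $m=C_0\Lambda n^2$. Whatever $F(u^-)$ is, it is a robust error for one of the two labels. ∎

Given $u^+$, the attacker can sample $u^-$ and the patch from their conditional law. The attacked map is then within $o(1)$ in total variation of a clean map of the other class. Detecting the attack is therefore impossible as well.

## 6 Evaluation

Our evaluation is analytic. Theorems 1–3 and (1) give the main result.

**Theorem 4.** *For every pair $P_+\neq P_-$,*

$$c_0\Lambda\le\varepsilon^*\le C_0\Lambda .$$

*In particular, $cH\le\varepsilon^*\le CH\ln^{1/4}(e/H)$.*

Consider a local classifier that abstains with probability $1-\rho$, and otherwise casts a $\pm1$ vote with mean $y\delta$. Then $\mathrm{TV}=\rho\delta$ and $V(t)=\rho\min(\delta^2,t^2)$, so

$$\Lambda=\sqrt\rho\,\delta\,\big(\tfrac14+\ln\tfrac1\delta\big)^{1/4}.$$

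**Table 1: Largest tolerable fraction of corrupted features.**

| Attacker and aggregator | Rare, certain votes ($\delta=1$) | Dense, weak votes ($\rho=1$) |
|---|---|---|
| Scattered cells, best aggregator (classical) | $\rho/2$ | $\delta/2$ |
| Connected patch, aggregator ignoring positions | at most $\rho$ | at most $\delta$ |
| Connected patch, best aggregator | $\Theta(\sqrt\rho)$ | $\Theta(\delta\ln^{1/4}(e/\delta))$ |

**Contiguity gives a polynomial gain for sparse evidence.** A connected attacker must pay for travelling between informative features. This case attains the lower end of the range in Theorem 4.

**Contiguity gives an unbounded gain for dense evidence.** Here every cell is informative, yet a connected attacker needs more area by a factor of order $\ln^{1/4}(e/\delta)$. This case attains the upper end of the range. Robust masking over connected windows misses the factor, since it fails at $2\delta$ (Section 3.1).

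**Gaussian logits behave like dense votes.** For $P_\pm=\mathcal N(\pm\delta,1)$ with $\delta\le1$, we have $D(u)=\tanh(\delta u)$ and $V(t)\asymp\min(\delta^2,t^2)$. So again $\varepsilon^*\asymp\delta\ln^{1/4}(e/\delta)$.

## 7 Discussion

### 7.1 Generalizations

**Multiple patches.** Any $k$ patches can be joined using $O(n\sqrt k)$ extra cells. Add the first column and every $\lceil n/\sqrt k\rceil$-th row, and link each patch to the nearest added row. CorridorMask therefore tolerates $c\Lambda^2n^2$ patches of total area $c\Lambda n^2$.

**Multiple classes.** For a fixed number of classes, run the defense on every pair and output the class that wins all its comparisons. The breakdown point has the order of the smallest pairwise $\Lambda$.

**Linear time.** Algorithm 1 is an exhaustive search, but it only needs to run on tiles of fixed size. Choose $n_0\ge8/(c_0\Lambda)$ so that an $n_0\times n_0$ tile is certified against $c_0\Lambda n_0^2$ cells with probability at least $0.9$. Then take a majority vote over the tiles.

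The part of a patch inside a tile is either connected already, or becomes connected once the tile's boundary cells are added. A patch of $c_0\Lambda n^2/20$ cells therefore exceeds the budget in at most $n^2/(10n_0^2)$ tiles. The vote is correct with probability $1-e^{-\Omega(n^2)}$. It takes time $O(n^2)$, with a very large constant depending on $P_\pm$.

### 7.2 Limitations and Future Work

The certificate of Theorem 1 holds for every input. The other theorems assume independent features with known laws, whereas the features of real networks are correlated. Our attack controls the corrupted features freely, so it limits secure aggregation under PatchGuard's worst-case assumption. It need not be realizable in pixels for a given network.

The results are asymptotic, the constants are not optimized, and we report no experiments. Sharp constants, a practical corridor search, and grids of dimension three or more remain open.

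## 8 Related Work

### 8.1 Adversarial Patch Defenses

Clipped BagNet [2], De-randomized Smoothing [3], PatchGuard [1] and BagCert [4] aggregate local evidence. PatchCleanser [5] and CertMask [6] use mask sets that cover a prescribed family of shapes. These works give sufficient conditions for robustness. We treat all connected shapes at once and prove a matching impossibility result.

### 8.2 Robust Testing and Path Detection

Clipping the likelihood ratio goes back to Huber [7]; see [8] for recent results on unstructured contamination. Bounding robust error through couplings follows Bhagoji, Cullina and Mittal [9].

Arias-Castro et al. [10] and Chatterjee and Zeitouni [11] study the detection of a path with elevated mean in Gaussian noise. There the path and its shift do not depend on the noise. Our attacker chooses both after seeing the data, and must imitate a change in every feature.

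### 8.3 Curves in Noise and Gaussian Couplings

The principle that length controls the sum of squared bending across scales underlies Jones's traveling salesman theorem [12]. It also produces the $\log^{3/4}$ laws of Leighton and Shor [13] for matchings and of Ding and Wirth [14] for lattice animals. Our corridors and our multiscale curve borrow this geometry. Those results concern the noise enclosed by a curve, while ours concerns two product measures that agree off a connected set.

Representing a martingale as an average of two Gaussian vectors comes from [15, 16]. The new ingredients of our attack are the martingale that concentrates on a curve, its stopping rule, and the bound on its quadratic variation.

## 9 Conclusion

We determined, up to absolute constants, how large a connected patch of unknown shape can be tolerated when local features are independent and identically distributed given the class. Contiguity raises the threshold from the order of the total variation distance to at least the order of the Hellinger distance. Weak evidence adds the fourth root of a logarithm. Clipping combined with corridor masks attains this threshold, and a random-curve attack shows that no aggregator exceeds it by more than a constant factor.

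## References

[1] C. Xiang, A. N. Bhagoji, V. Sehwag, P. Mittal. PatchGuard: A provably robust defense against adversarial patches via small receptive fields and masking. USENIX Security, 2021.

[2] Z. Zhang, B. Yuan, M. McCoyd, D. Wagner. Clipped BagNet: Defending against sticker attacks with clipped bag-of-features. DLS, 2020.

[3] A. Levine, S. Feizi. (De)randomized smoothing for certifiable defense against patch attacks. NeurIPS, 2020.

[4] J. H. Metzen, M. Yatsura. Efficient certified defenses against patch attacks on image classifiers. ICLR, 2021.

[5] C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. USENIX Security, 2022.

[6] CertMask: Certifiable defense against adversarial patches via theoretically optimal mask coverage. arXiv:2511.09834.

[7] P. J. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.

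[8] S. Vallinayagam, A. Pensia, V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[9] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[10] E. Arias-Castro, E. J. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist., 2008.

[11] S. Chatterjee, O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.

[12] P. W. Jones. Rectifiable sets and the traveling salesman problem. Invent. Math., 1990.

[13] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, 1989.

[14] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. arXiv:2011.08768.

[15] R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures. Ann. Inst. H. Poincaré Probab. Statist., 2016.

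[16] A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342.
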